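# Accumulated Errors of γ-Sampling: A Proof by One Integration by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency Trajectory Models (CTM) (Kim et al., 2024) come with a total variation bound for multistep $\gamma$-sampling. Its published proof relies on a Girsanov-based theorem for stochastic samplers and on uniqueness theory for the continuity equation. We give a self-contained proof, for any number of steps, from one integration by parts and the triangle inequality. The data distribution is arbitrary. The implied constant becomes $\min\{\|\delta\|_{L^2(0,T)},T^{-1/2}\}$, where $T$ is the largest noise level and $\delta$ is an explicit error that vanishes for an exact teacher. We also show that $T^{-1/2}$ cannot be lowered under the hypotheses behind the original argument, however small the score error is.

## 1 Introduction

A diffusion model can turn noise into data by solving the Probability Flow (PF) ODE (Song et al., 2021). Distillation replaces the solver with a network that jumps along the solution, either to time zero (Song et al., 2023) or, in CTM, to any earlier time. CTM's $\gamma$-sampler alternates such jumps with fresh noise on a schedule $T=t_0>\cdots>t_N=0$. The main theorem of Kim et al. (2024) states that the output law $p_{\theta^*,N}$ of an optimal CTM satisfies

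$$
D_{TV}(p_{\rm data},p_{\theta^*,N})=\mathcal O\Bigg(\sum_{n=0}^{N-1}\sqrt{t_n-\sqrt{1-\gamma^2}\,t_{n+1}}\Bigg).\tag{1}
$$

This is their Theorem 8. They write out a proof of the two-step case, their Theorem 1. That proof identifies the marginals of the exact ODE using Ambrosio et al. (2005), and bounds the error of each jump by Theorem 2 of Chen et al. (2023a). However, the latter theorem concerns a stochastic sampler and does not cover ODE jumps. The statement also leaves the dependence of the constant unspecified.

This paper proves (1) without either result, with the constant

$$
C:=\min\big\{\|\delta\|_{L^2(0,T)},\;T^{-1/2}\big\},\tag{2}
$$

where $\delta$ is the teacher error defined in Eq. (5). The constant does not depend on $N$, $\gamma$ or the schedule.

The two entries of (2) have different roles. The entry $T^{-1/2}$ needs no hypothesis and already gives (1) as stated, but only because $D_{TV}\le1$. The entry $\|\delta\|_{L^2}$ makes the bound informative. A counterexample shows that score accuracy alone gives nothing better than $T^{-1/2}$, so no strength is lost relative to the original setting. The whole proof of (1) is in Appendices C.1 and C.2.

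## 2 Preliminary

Let $p_0=p_{\rm data}$ be any probability measure on $\mathbb R^d$. Let $p_u$ be the law of $x_0+uZ$, where $x_0\sim p_0$ and $Z\sim\mathcal N(0,I)$ are independent. For $u>0$ it has a smooth positive density, and differentiating the Gaussian kernel gives

$$
\partial_up_u=u\,\Delta p_u.\tag{3}
$$

**Teacher and Optimal CTM.** A teacher denoiser $D_\phi$ defines the score estimate $S_u(x):=(D_\phi(x,u)-x)/u^2$ and the empirical PF ODE

$$
\frac{\mathrm dx_u}{\mathrm du}=-u\,S_u(x_u).\tag{4}
$$

Write $G(x,t,s)$ for the value at time $s$ of the solution that equals $x$ at time $t$. As in Kim et al. (2024), a CTM is *optimal* if its jumps equal $G$.

For $G$ to be defined, we take (4) to be *well posed* in the usual sense:

- $D_\phi$ is continuous on $\mathbb R^d\times(0,T]$, and Lipschitz in $x$ on compact subsets.
- Every solution extends to $(0,T]$ and has a limit at time $0$, which defines $G(x,t,0)$.

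By the standard dependence of solutions on initial data, $G$ is then locally Lipschitz on $\mathbb R^d\times(0,T]^2$.

**Total Variation.** We write $F\sharp\mu$ for the image of a measure $\mu$ under a map $F$. For probability measures on $\mathbb R^d$,

$$
2D_{TV}(\mu,\nu)=\sup\Big\{\Big|\int f\,\mathrm d\mu-\int f\,\mathrm d\nu\Big| : f\in C_c^1(\mathbb R^d),\ |f|\le1\Big\}.
$$

This distance does not increase when both measures are pushed through the same map or convolved with the same probability measure.

## 3 One Jump: A Test Function Carried by the Teacher

Let $e_u:=S_u-\nabla\log p_u$ be the score error. We measure the teacher's error at noise level $u$ by

$$
\delta(u):=\frac u2\int_{\mathbb R^d}\big|\operatorname{div}(p_ue_u)\big|\,\mathrm dx\in[0,\infty].\tag{5}
$$

The divergence exists almost everywhere because $p_ue_u$ is locally Lipschitz.

To compare a jump from $t$ to $s$ with its target $p_s$, we fix a test function $f$ and vary the *starting time* of the jump. The quantity $\int f(G(x,u,s))\,p_u(x)\,\mathrm dx$ is the mean of $f$ under the target when $u=s$, and under the jump's output when $u=t$. One integration by parts bounds its rate of change by $2\delta(u)\sup|f|$. A jump therefore costs at most $\int_s^t\delta(u)\,\mathrm du$ in total variation (Lemma 2).

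Composition with $G$ does not increase $\sup|f|$, so no Lipschitz constant enters the bound. The exact PF ODE is never used.

## 4 Errors of Sampling with CTM

Fix $\gamma\in[0,1]$ and put $s_n:=\sqrt{1-\gamma^2}\,t_{n+1}$. Step $n$ of $\gamma$-sampling jumps from $t_n$ to $s_n$ and then adds noise up to level $t_{n+1}$. The successive laws are

$$
q_0=p_T,\qquad q_{n+1}=\big(G(\cdot,t_n,s_n)\sharp q_n\big)*\mathcal N(0,\gamma^2t_{n+1}^2I),\qquad p_{\theta^*,N}:=q_N.\tag{6}
$$

We state the two-step bound here and the general bound in Theorem 3.

**Theorem 1 (Two steps).** *Let $t\in(0,T)$ and $\gamma\in[0,1]$. For the schedule $T>t>0$ and the constant $C$ of Eq. (2),*

$$
D_{TV}(p_{\rm data},p_{\theta^*,2})\le\sqrt2\,C\sqrt{T-\sqrt{1-\gamma^2}\,t+t}.
$$

With $N$ steps, each noise level $u$ contributes $\delta(u)$ to the bound once for every jump that crosses it. For $\gamma=0$ the jumps tile $[0,T]$, and the bound is $\int_0^T\delta$ for every $N$. For $\gamma=1$ they all end at zero, and the bound is $\sum_n\int_0^{t_n}\delta$. This quantifies the overlap effect described by Kim et al. (2024).

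## 5 Conclusion

The error bound for $\gamma$-sampling follows from two facts: a jump costs at most the integral of $\delta$ over the levels it crosses, and adding noise costs nothing. The proof needs no stochastic calculus and no regularity of the data. Like the original theorem, it concerns an optimal student started from $p_T$.

## Appendix A: Related Works

**Multistep Consistency Sampling.** Splitting the error over the jumps by the triangle inequality is taken from the two-step argument of Kim et al. (2024). Later work quotes their bound (Dong et al., 2026), but we know of no other proof of it. Lyu et al. (2023), Jain et al. (2025) and Spagnoletti et al. (2026) analyze multistep samplers under other hypotheses, mainly in Wasserstein distance or KL divergence.

**Total Variation Stability of ODEs.** For sufficiently smooth fields, the inequality of Lemma 2 is known. Huang et al. (2024) prove an $L^1$ transport estimate using characteristics. Li et al. (2024b) differentiate the distance between two evolving densities. The closest statement is Theorem 3.3 of Huang et al. (2025), proved by deriving a PDE for the density error, solving it by Duhamel's formula with a Jacobian determinant, and changing variables.

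The proof here needs no density for the sampler and no Jacobian. It applies directly to locally Lipschitz teachers, and it reaches time zero for singular data. Transporting a test function is the classical duality method associated with Holmgren, used for uniqueness in Ambrosio et al. (2005, Section 8.1). We apply it once, to the teacher's flow, and keep the error term.

**Limits of Score Accuracy.** Li et al. (2024a; 2024b) point out that a small score error does not control the total variation error of a deterministic sampler. The example of Li et al. (2024a) uses a discontinuous score that rounds one discrete step to a lattice. Proposition 5 borrows the idea of forcing a discrete output. It does so with the exact flow of one smooth, uniformly Lipschitz denoiser, for all horizons and schedules at once.

## Appendix B: Theoretical Insights on γ-Sampling

### B.1 Error of a Single Jump

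**Lemma 2.** *For $0\le s<t\le T$,*

$$
D_{TV}\big(G(\cdot,t,s)\sharp p_t,\;p_s\big)\le\int_s^t\delta(u)\,\mathrm du.
$$

### B.2 Errors Accumulated over N Steps

The total length of the jumps is

$$
\Lambda:=\sum_{n=0}^{N-1}(t_n-s_n)=T+\big(1-\sqrt{1-\gamma^2}\big)\sum_{n=1}^{N-1}t_n\;\ge\;T.
$$

**Theorem 3 ($N$ steps).** *For every $N\ge1$, every schedule and every $\gamma\in[0,1]$, the error $\mathcal E:=D_{TV}(p_{\rm data},p_{\theta^*,N})$ satisfies*

$$
\mathcal E\le\sum_{n=0}^{N-1}\int_{s_n}^{t_n}\delta(u)\,\mathrm du.\tag{7}
$$

*Moreover, with $C$ as in Eq. (2),*

$$
\mathcal E\le C\sum_{n=0}^{N-1}\sqrt{t_n-s_n}
\qquad\text{and}\qquad
\mathcal E\le\min\big\{\|\delta\|_{L^\infty(0,T)}^{1/2},\,T^{-1/2}\big\}\sqrt\Lambda.\tag{8}
$$

The first bound in (8) is (1). The second gives the rates $\sqrt T$ for $\gamma=0$ and $\sqrt{T+t_1+\cdots+t_N}$ for $\gamma=1$, which Kim et al. (2024) state after their Theorem 1.

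### B.3 Constants under Standard Assumptions

The next statement relates $\delta$ to more familiar errors. Part (ii) uses accuracy and Lipschitz conditions of the kind assumed by Chen et al. (2023b), and its constant does not involve $T$.

**Proposition 4.** *(i) For every $u\in(0,T]$,*

$$
\delta(u)\le\frac{\sqrt d}2\big(\mathbb E_{p_u}\|e_u\|^2\big)^{1/2}+\frac u2\,\mathbb E_{p_u}|\operatorname{div}e_u|.
$$

*(ii) Suppose that for every $u\in(0,T]$, both $S_u$ and $\nabla\log p_u$ are $L$-Lipschitz and $\mathbb E_{p_u}\|e_u\|^2\le\varepsilon^2$. Then*

$$
\mathcal E\le\Big(\big(\tfrac12\varepsilon\sqrt d\big)^{1/2}+(dL)^{1/4}\Big)\sqrt\Lambda.
$$

### B.4 Optimality of the Constant

The appeal to Chen et al. (2023a) might suggest a stronger reading of (1), with a constant proportional to the score error, or at least independent of $T$. Without further hypotheses, both readings are false.

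**Proposition 5.** *Let $d=1$, $p_{\rm data}=\mathcal N(0,1)$ and $\varepsilon>0$. There is a teacher $D_\phi$, smooth on $\mathbb R\times(0,\infty)$ and with a well-posed ODE, such that:*

1. *$|e_u(x)|\le\varepsilon/\sqrt{1+u^2}$ for all $x$ and all $u>0$;*
2. *$D_\phi(\cdot,u)$ is $5$-Lipschitz for all $u>0$;*
3. *$D_{TV}(p_{\rm data},p_{\theta^*,N})=1$ for every $T$, $N$, $\gamma$ and schedule.*

This example meets the data and score hypotheses of both results invoked in the original proof, namely Theorem 2 of Chen et al. (2023a) and Proposition 9 of Kim et al. (2024). These are a finite second moment, a Lipschitz true score of linear growth, and a small $L^2$ score error. By item 1, the error is at most $\varepsilon$ also in the variance-preserving coordinate $x/\sqrt{1+u^2}$.

For $N=1$ the sum in (1) equals $\sqrt T$. Hence any constant valid for all schedules under these hypotheses is at least $T^{-1/2}$, and Theorem 3 attains this value.

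Item 2 shows that adding the Lipschitz-denoiser hypothesis of Kim et al. (2024, Proposition 6) does not help. The bi-Lipschitz conclusion stated there fails for this teacher at $s=0$, since its proof omits the factor $1/u$ in the vector field $(x-D_\phi)/u$.

## Appendix C: Proofs

### C.1 Proof of Lemma 2

Fix $f\in C_c^1(\mathbb R^d)$ with $|f|\le1$. First let $s>0$, and set

$$
h(x,u):=f(G(x,u,s)),\qquad (x,u)\in\mathbb R^d\times[s,t].
$$

Then $|h|\le1$ and $h$ is locally Lipschitz. It vanishes outside the compact set $\{(G(y,s,u),u):y\in\operatorname{supp}f,\ s\le u\le t\}$.

The function $h$ is constant along solutions of (4). Thus $\partial_uh=u\,S_u\cdot\nabla h$ wherever $h$ is differentiable, which is almost everywhere by Rademacher's theorem. Using (3) and integrating by parts in $x$,

$$
\begin{aligned}
\int f(G(x,t,s))\,\mathrm dp_t-\int f\,\mathrm dp_s
&=\int_s^t\!\!\int\partial_u(h\,p_u)\,\mathrm dx\,\mathrm du\\
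&=\int_s^tu\int\big(p_uS_u\cdot\nabla h+h\,\Delta p_u\big)\,\mathrm dx\,\mathrm du\\
&=-\int_s^tu\int h\,\operatorname{div}\big(p_uS_u-\nabla p_u\big)\,\mathrm dx\,\mathrm du.
\end{aligned}
$$

Since $p_uS_u-\nabla p_u=p_ue_u$ and $|h|\le1$, the left side has absolute value at most $2\int_s^t\delta$.

This bound extends to $s=0$ by bounded convergence, because $G(x,t,s)\to G(x,t,0)$ and $x_0+sZ\to x_0$ as $s\downarrow0$. Taking the supremum over $f$ proves the lemma. ∎

### C.2 Proof of Theorems 1 and 3

Write $G_n:=G(\cdot,t_n,s_n)$. Since $s_n^2+\gamma^2t_{n+1}^2=t_{n+1}^2$, the convolution in (6) sends $p_{s_n}$ to $p_{t_{n+1}}$. Therefore

$$
\begin{aligned}
D_{TV}(q_{n+1},p_{t_{n+1}})
&\le D_{TV}(G_n\sharp q_n,\,p_{s_n})\\
&\le D_{TV}(G_n\sharp q_n,\,G_n\sharp p_{t_n})+D_{TV}(G_n\sharp p_{t_n},\,p_{s_n})\\
&\le D_{TV}(q_n,p_{t_n})+\int_{s_n}^{t_n}\delta,
\end{aligned}
$$

where the last line uses Lemma 2. As $q_0=p_{t_0}$, summing over $n$ gives (7).

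Cauchy–Schwarz gives $\int_{s_n}^{t_n}\delta\le\|\delta\|_{L^2(0,T)}\sqrt{t_n-s_n}$. Also, with no assumption on the teacher,

$$
\mathcal E\le1\le\sqrt{\Lambda/T}\le T^{-1/2}\sum_n\sqrt{t_n-s_n}.
$$

Together these prove the first bound in (8). The second follows from the same display and from $\mathcal E^2\le\mathcal E\le\|\delta\|_{L^\infty}\Lambda$.

Theorem 1 is the case $N=2$ of the first bound, combined with $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$. ∎

### C.3 Proof of Proposition 4

(i) We have $\operatorname{div}(p_ue_u)=p_u\,(e_u\cdot\nabla\log p_u+\operatorname{div}e_u)$. Differentiating the Gaussian kernel gives Tweedie's formula

$$
u\nabla\log p_u(x)=-\mathbb E[Z\mid x_0+uZ=x].
$$

By Jensen's inequality, $\mathbb E_{p_u}\|u\nabla\log p_u\|^2\le d$. The claim follows from Cauchy–Schwarz.

(ii) Here $|\operatorname{div}e_u|\le2dL$ and $u\le T\le\Lambda$. Put $a:=\frac12\varepsilon\sqrt d$. Part (i) gives $\delta\le a+dL\Lambda$, so by (7),

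$$
\mathcal E\le\min\{1,a\Lambda\}+\min\{1,dL\Lambda^2\}\le(a\Lambda)^{1/2}+(dL\Lambda^2)^{1/4}.\qquad∎
$$

### C.4 Proof of Proposition 5

We prescribe the teacher's trajectories so that their endpoints are given by a Cantor staircase.

**The staircase.** Extend the Cantor function $c$ to $\mathbb R$ by $c(z+1)=c(z)+1$. The function $c(z)-z$ is periodic and Hölder continuous with exponent $\log2/\log3>1/2$, hence also with exponent $1/2$. Set $F(z):=c(kz)/k$, $b(z):=F(z)-z$ and $\eta:=\varepsilon/12$. For $k$ large enough,

$$
|b(z)|\le\eta,\qquad|b(z)-b(z')|\le\eta\,|z-z'|^{1/2}\qquad\text{for all }z,z'.
$$

The function $F$ is continuous and nondecreasing. Outside a Lebesgue null set $K$ it takes only countably many values.

**Smoothing.** The Poisson kernel $P_r(y)=r/(\pi(r^2+y^2))$ satisfies

$$
|\partial_rP_r|\le P_r/r,\qquad\int\partial_rP_r\,\mathrm dy=0,\qquad\int|y|^{1/2}P_r(y)\,\mathrm dy=\sqrt{2r}.
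$$

Define $\Phi_u(z):=z+(P_{u^4}*b)(z)$, which is smooth in $(z,u)$ for $u>0$. Its $z$-derivative is $\Phi_u'=P_{u^4}*\mathrm dF>0$, and $\Phi_u(z)-z$ is bounded. So $\Phi_u$ is a diffeomorphism of $\mathbb R$. Also $\Phi_u\to F$ uniformly as $u\downarrow0$.

Since $|\partial_uP_{u^4}|\le(4/u)P_{u^4}$, we obtain

$$
|\partial_u\Phi_u'|\le\frac4u\,\Phi_u',\qquad|\partial_u\Phi_u|\le\frac{4\eta}u\min\{1,\sqrt2\,u^2\}.\tag{9}
$$

The first entry of the minimum uses $|b|\le\eta$. The second uses the Hölder bound in

$$
\partial_u\Phi_u(z)=\int\partial_uP_{u^4}(y)\,\big(b(z-y)-b(z)\big)\,\mathrm dy.
$$

**The teacher.** Let $\sigma_u:=\sqrt{1+u^2}$, so that $\nabla\log p_u(x)=-x/\sigma_u^2$. Define

$$
e_u\big(\sigma_u\Phi_u(z)\big):=-\frac{\sigma_u}u\,\partial_u\Phi_u(z),\qquad D_\phi(x,u):=\frac x{\sigma_u^2}+u^2e_u(x).
$$

This teacher is smooth and has score error $e_u$. Eq. (4) reads $\dot x_u=ux_u/\sigma_u^2-u\,e_u(x_u)$. Differentiation shows that its solutions are the curves $x_u=\sigma_u\Phi_u(z)$, $z\in\mathbb R$. They exist for all $u>0$ and tend to $F(z)$ as $u\downarrow0$, so the ODE is well posed.

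By (9),

$$
\sigma_u|e_u|\le4\eta(1+u^2)\min\{u^{-2},\sqrt2\}\le8\sqrt2\,\eta\le\varepsilon,
\qquad
|\partial_xD_\phi|\le1+u\,\frac{|\partial_u\Phi_u'|}{\Phi_u'}\le5.
$$

This proves items 1 and 2.

**The output.** Let $t:=t_{N-1}>0$. The law $q_{N-1}$ has a density. Indeed, it is a Gaussian convolution if $\gamma>0$ and $N\ge2$, and a diffeomorphic image of $p_T$ otherwise.

The last step adds no noise and maps $\sigma_t\Phi_t(z)$ to $F(z)$. It therefore sends the complement of the null set $\sigma_t\Phi_t(K)$ into a countable set. That countable set has probability one under $q_N$ and probability zero under $\mathcal N(0,1)$, which proves item 3. ∎
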